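# The Probability of Exact Support Recovery via Weighted ℓ₁ Minimization From Noisy Sub-Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the probability that weighted ℓ₁ minimization, followed by thresholding, recovers the signed support of a sparse vector from $m$ measurements in Gaussian noise. The measurement matrix may have any independent, standardized sub-Gaussian entries, such as random signs. Under explicit nondegeneracy conditions, the recovery probability is asymptotically a product of one-dimensional Gaussian probabilities that does not depend on the distribution of the entries. The product gives the failure probability to relative accuracy $m^{-1/4}$, up to logarithmic factors in the usual scalings. We obtain a necessary and sufficient condition for exact recovery, and show that the sample complexity of the noiseless problem suffices in the presence of noise.**

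***Index Terms*—Weighted ℓ₁ minimization, support recovery, sample complexity, thresholding, universality.**

## I. Introduction

Let $x^*\in\mathbb R^n$ have support $\mathcal S$ of size $k\ge1$, and suppose that we observe

$$y=Ax^*+z, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $k<m<n$, and $z\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Prior knowledge of the support can be expressed through weights $w_j\ge0$ in the program

$$\hat x\in\arg\min_x\ \frac1{2m}\|Ax-y\|^2+h\sum_{j=1}^n w_j|x_j|. \tag{2}$$

Thresholding $\hat x_j$ at level $t_j\ge0$ returns the signed support exactly when

$$\operatorname{sign}(x_j^*)\,\hat x_j>t_j\quad(j\in\mathcal S),\qquad |\hat x_j|\le t_j\quad(j\notin\mathcal S). \tag{3}$$

We call this event $\mathcal R$. We allow $t_j=\infty$ outside $\mathcal S$, so that $\mathcal R$ also covers partial recovery.

Zhang, Mitra, Huang and Michelusi [1, Theorem 1] stated sufficient conditions for events of this form when $A$ is Gaussian. They choose a set $\mathcal V\subseteq\mathcal S^c$ of indices with positive weights and put $\eta=\sum_{j\notin\mathcal V}w_j^2/(k\min_{j\in\mathcal V}w_j^2)$. Their conditions require at least

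$$m>\max\{|\mathcal V^c|,\ 2\eta k\log|\mathcal V|\}.$$

The nonzero entries must also exceed $c_1h\max_{j\notin\mathcal V}w_j+20\sigma\sqrt{\log|\mathcal V^c|/m}$, or twice this level if thresholding is used. The result is one-sided. For unit weights and $k$ proportional to $n$, it asks for more than $n$ measurements.

### A. Prior Work on Weighted ℓ₁ Minimization

Without weights or thresholding, Wainwright [2] found the sharp threshold $2k\log(n-k)$ for Gaussian matrices, and Dossal et al. [3] gave explicit constants. The analysis in [1] adapts Wainwright's primal-dual construction. So does a recent bound for two weight levels [4], which is stated up to constants.

Thresholding can tolerate many small false entries. Saligrama and Zhao [5] showed that a thresholded form of basis pursuit needs only order $k\log(n/k)$ measurements. Tardivel and Bogdan [6] related recovery at sufficiently large amplitudes to noiseless recovery. The noiseless problem has a sharp phase transition [7]–[9], which is universal when the dimensions are proportional [10].

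State evolution describes averages over the coordinates of the noisy solution. It is known for Gaussian matrices [11], [12] and for matrices with independent entries [13]. An update formula valid for most coordinates under sub-Gaussian designs appears in [14]. Statements about averages or about most coordinates do not determine $\mathbb P(\mathcal R)$, because one wrong coordinate destroys $\mathcal R$.

The closest result in form and method is due to Hu and Lu [15]. They proved a Poisson law, with error $n^{-1/5}$ up to logarithms, for the number of bit errors of the box relaxation with a Gaussian matrix. We adopt their leave-one-out reduction to a scalar problem, and their idea of reading its curvature from the correlation between noise and residual.

### B. Contributions

1) We give a two-sided formula for $\mathbb P(\mathcal R)$ that allows arbitrary amplitudes and thresholds, and general weights, including zeros. Recovery succeeds with probability tending to one if and only if an explicit sum of Gaussian tails tends to zero.

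2) The formula holds for all matrices with independent, standardized sub-Gaussian entries. They need not be symmetric, continuous or identically distributed. The sparsity may be linear or sublinear in $n$.

3) The sample size $2\eta k\log|\mathcal V|$ is replaced by the noiseless threshold $m_*$. The effective noise level at the corresponding tuning is $\sigma/\sqrt{m-m_*}$.

The main new step is Lemma 4, which computes the curvature without rotational invariance or strong convexity. The zero-bias identity [16] turns an average over a non-Gaussian column into the divergence of a vector field. A tail bound for Stein's formula in the noise, in the spirit of [17], then evaluates this divergence. We also use a box constraint to gain stability, as in [13], and a continuity argument of the kind used for local laws of random matrices [18].

### C. Organization and Notation

Section II contains the deterministic conditions, the main theorem and its consequences. Section III concludes, and the appendices contain the proofs.

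We write $\|\cdot\|$ for the Euclidean norm, $X_j$ for a column of $X$, and $X_{\mathcal I}$ for the columns indexed by $\mathcal I\subseteq[n]$. We abbreviate $\mathcal I\setminus\{j\}$ to $\mathcal I\setminus j$. The variable $g$ is standard normal, $Q(x)=\mathbb P(g>x)$, and $\mathbb E_g$ integrates over $g$ alone.

## II. Recovery Probability and Sample Complexity of Weighted ℓ₁ Minimization

### A. Support Recovery Conditions

In this subsection $A$ and $z$ are fixed. After changing the signs of columns, we may assume $x_j^*>0$ on $\mathcal S$. Put $X=A/\sqrt m$, $v=\sqrt m(x-x^*)$ and $\theta_j=\sqrt m\,hw_j$. Define

$$\begin{aligned}
f_j(u)&=\theta_ju,& s_j(x)&=x-\theta_j &&(j\in\mathcal S),\\
f_j(u)&=\theta_j|u|,& s_j(x)&=\operatorname{sign}(x)(|x|-\theta_j)_+&&(j\notin\mathcal S).
\end{aligned} \tag{4}$$

For $\nu>0$, the minimizer of $\nu u^2/2-ux+f_j(u)$ is $s_j(x)/\nu$. Given $U>0$ and $\mathcal I\subseteq[n]$, consider

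$$\Psi_{\mathcal I}(z)=\min_{v\in[-U,U]^{\mathcal I}}\ \frac12\|z-X_{\mathcal I}v\|^2+\sum_{j\in\mathcal I}f_j(v_j). \tag{5}$$

This is (2) restricted to the columns in $\mathcal I$ and to a box, with the penalty linearized on $\mathcal S$. Call coordinate $j$ of $v$ *free* if $|v_j|<U$ and either $j\in\mathcal S$ or $v_j\ne0$.

*Lemma 1* (**Residual Map**): Let $v$ be any minimizer in (5).

(a) The function $\Psi_{\mathcal I}$ is convex. Its gradient $r_{\mathcal I}$ is 1-Lipschitz and satisfies $r_{\mathcal I}(z)=z-X_{\mathcal I}v$. For $\mathcal J\subseteq\mathcal I$,

$$\|r_{\mathcal I}(z)-r_{\mathcal I\setminus\mathcal J}(z)\|\le\|X_{\mathcal J}v_{\mathcal J}\|. \tag{6}$$

(b) For $j\in\mathcal I$, put

$$\xi_j=X_j^Tr_{\mathcal I\setminus j}(z),\qquad B_j(u)=\Psi_{\mathcal I\setminus j}(z-uX_j)-\Psi_{\mathcal I\setminus j}(z)+u\xi_j. \tag{7}$$

Then $0\le B_j(u)\le u^2\|X_j\|^2/2$, and $v_j$ minimizes $B_j(u)-u\xi_j+f_j(u)$ over $[-U,U]$. For $j\notin\mathcal S$, we have $v_j=0$ if $|\xi_j|<\theta_j$, and $v_j\ne0$ if $|\xi_j|>\theta_j$.

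(c) For almost every $z$, some minimizer has exactly $m-\operatorname{div}r_{\mathcal I}(z)$ free coordinates.

Part (c) is a version of the degrees-of-freedom formula for the Lasso [19]. See Appendix A for the proof.

*Lemma 2* (**Exact Support Recovery**): Let $\mathcal I=[n]$, and suppose that every minimizer of (5) lies in $(-U,U)^n$. Let $\mathcal M$ be the set of the corresponding vectors $x^*+v/\sqrt m$. Every solution of (2) that satisfies (3) belongs to $\mathcal M$. If every member of $\mathcal M$ satisfies (3), then so does every solution of (2).

See Appendix B for the proof.

### B. Sample Complexity Analysis

For $a\ge0$, define

$$\begin{aligned}
D(a)&=\sum_{j\in\mathcal S}(1+a^2w_j^2)+\sum_{j\notin\mathcal S}\mathbb E(|g|-aw_j)_+^2,\\
K(a)&=k+\sum_{j\notin\mathcal S}2Q(aw_j),
\end{aligned} \tag{8}$$

and let $m_*=\inf_aD(a)$. The function $D$ is convex. The identity $\mathbb E[|g|(|g|-\theta)_+]=2Q(\theta)$ gives

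$$D(a)-K(a)=aD'(a)/2. \tag{9}$$

When $\max\{D(a),K(a)\}<m$, we parametrize $h$ by

$$\nu=1-\frac{K(a)}m,\qquad \tau=\frac{\sigma}{\sqrt{m-D(a)}},\qquad h=a\nu\tau. \tag{10}$$

These are the state evolution equations of [11], [12] in the limit of large amplitudes.

If $m>m_*$, every $h>0$ arises in this way. Indeed, $D(0)=n>m$, so by (9) the product $a\nu\tau$ is negative near the left end of the interval $\{D<m\}$. It tends to $+\infty$ at the right end.

**Theorem 1:** Fix $b>0$, $\gamma\in(0,1)$ and $q>0$. There are constants $c,C>0$, depending only on $b,\gamma,q$, for which the following holds.

Let the entries of $A$ be independent of each other and of $z$, with

$$\mathbb EA_{ij}=0,\qquad \mathbb EA_{ij}^2=1,\qquad \mathbb E\exp(A_{ij}^2/b^2)\le2.$$

Let $x^*$, the weights and the thresholds be deterministic. For $a>0$, put $\ell=\log n+a^2\max_{j\in\mathcal S}w_j^2$, and assume

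$$\max\{D(a),K(a)\}\le(1-\gamma)m,\qquad \varepsilon:=\ell^6m^{-1/4}\le c. \tag{11}$$

Let $\hat x$ be any measurable choice of solution of (2), with $h$ given by (10). Define

$$p_j=\begin{cases}Q\!\left(\dfrac{|x_j^*|-t_j}{\tau}-aw_j\right),&j\in\mathcal S,\\[3mm] 2Q\!\left(\dfrac{t_j}{\tau}+aw_j\right),&j\notin\mathcal S,\end{cases}\qquad \Pi=\prod_{j=1}^n(1-p_j). \tag{12}$$

Then

$$|\mathbb P(\mathcal R)-\Pi|\le C\varepsilon\,(1-\Pi)+Cn^{-q}. \tag{13}$$

The proof, in Appendix G, rests on the four statements below. All four are made under the assumptions of the theorem and use the following conventions.

Multiplying $x^*$, $z$, $h$ and the thresholds by a common positive factor does not change $\mathcal R$. We therefore normalize so that

$$h=\frac a{\sqrt m},\qquad \theta_j=aw_j,\qquad \tau=\frac1{\nu\sqrt m},\qquad \sigma^2=\frac{1-D(a)/m}{\nu^2}. \tag{14}$$

We take $U=\ell$ in (5). By choosing $c$ small, we may assume that $m$ and $\ell$ exceed any given constant.

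An estimate holds *with overwhelming probability* (w.o.p.) if, for every fixed $q'$, it fails with probability at most $Cn^{-q'}$. Here $c$ and the constants in the estimate may depend on $b,\gamma,q'$. By a union bound, polynomially many such estimates hold together w.o.p. Only one value of $q'$ is needed in the end.

In Lemmas 3–5, we fix $\mathcal I\subseteq[n]$ and $\sigma'\in[\sqrt\gamma,1/\gamma]$, and take $z=\sigma'\zeta$ with $\zeta\sim\mathcal N(0,I)$. Residuals are evaluated at $z$ unless another argument is shown. We put

$$\hat\rho=\frac{\|r_{\mathcal I}\|}{\sqrt m},\qquad \hat\nu=\frac{\zeta^Tr_{\mathcal I}}{m\sigma'}. \tag{15}$$

*Lemma 3* (**A Priori Bounds**): W.o.p., $\|r_{\mathcal I}\|^2\le Cm\ell$, $\|r_{\mathcal I}\|_\infty\le C\ell^{3/2}$, and every minimizer satisfies $\|v\|^2\le Cm\ell^2$.

*Lemma 4* (**Universal Curvature**): W.o.p.,

$$\Big|\hat\nu-\frac{\operatorname{div}r_{\mathcal I}}m\Big|\le\frac{C\ell}{\sqrt m},\qquad \max_{j\in\mathcal I}\sup_{|u|\le U}\Big|B_j(u)-\frac{\hat\nu u^2}2\Big|\le\frac{C\ell^3}{\sqrt m}. \tag{16}$$

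*Lemma 5* (**Averaging**): Let $\psi_j:\mathbb R\to[0,1]$ be deterministic monotone functions, and put $M=\sum_{j\in\mathcal I}\mathbb E_g\psi_j(\hat\rho g)$. W.o.p., if $|\hat\rho-1|\le1/4$, then

$$\Big|\sum_{j\in\mathcal I}\psi_j(\xi_j)-M\Big|\le C\ell^{5/2}m^{-1/4}(M+m). \tag{17}$$

*Proposition 1* (**Description of All Coordinates**): Take $\mathcal I=[n]$ and $\sigma'=\sigma$. W.o.p., $|\hat\rho-1|\le C\ell^{7/2}m^{-1/4}$, and every minimizer of (5) lies in $(-U,U)^n$ and satisfies

$$\max_j|\nu v_j-s_j(\xi_j)|\le C\ell^4m^{-1/4}. \tag{18}$$

These statements are proved in Appendices C–F.

### C. Discussion of Theorem 1

Limits in this subsection are taken along sequences of problems with $b,\gamma$ fixed and $\varepsilon\to0$. The first corollary follows at once from (13).

*Corollary 1:* We have $\mathbb P(\mathcal R)\to1$ if and only if $\sum_jp_j\to0$. If $\sum_jp_j\to\infty$, then $\mathbb P(\mathcal R)\to0$. If $\sum_jp_j\to\lambda$ and $\max_jp_j\to0$, then $\mathbb P(\mathcal R)\to e^{-\lambda}$.

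*1) Number of measurements:* Suppose that some weight on $\mathcal S$ and some weight outside $\mathcal S$ are positive. Then $D$ attains its minimum at some $a_*>0$, and (9) gives $K(a_*)=m_*$.

*Corollary 2:* Let $A$ be as in Theorem 1. Assume $m_*\le(1-\gamma)m$, and assume $\varepsilon\le c$ at $a=a_*$. Choose

$$h=\frac{a_*\sigma\sqrt{m-m_*}}m,\qquad t_j=t=\sigma\sqrt{\frac{2(1+q)\log n}{m-m_*}}.$$

If $|x_j^*|\ge2t+hw_j/(1-m_*/m)$ on $\mathcal S$, then $\mathbb P(\mathcal R)\ge1-Cn^{-q}$.

Indeed, each $p_j$ is at most $2Q(t/\tau)\le n^{-1-q}$.

*Remark 1:* Let $\mathcal V$ and $\eta$ be as in [1], and let $0<d<|\mathcal V|$. Evaluate $D$ at $a=\sqrt{2\log(|\mathcal V|/d)}/\min_{\mathcal V}w_j$, and use $\mathbb E(|g|-\theta)_+^2\le e^{-\theta^2/2}$. This gives

$$m_*\le|\mathcal V^c|+d+2\eta k\log(|\mathcal V|/d).$$

For unit weights, taking $\mathcal V=\mathcal S^c$ and $d=k$ replaces $\log(n-k)$ by $\log((n-k)/k)$ in the leading term. When $k/n$ is fixed, $m_*/n$ is a constant below one.

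*Remark 2:* The value $m_*$ cannot be lowered in general. If $\hat x$ has the correct signs on $\mathcal S$, the optimality conditions show that the row space of $A$ meets the subdifferential of $\sum_jw_j|x_j|$ at $x^*$. For Gaussian $A$, this has vanishing probability when $m\le(1-\gamma)m_*$ and $m_*\to\infty$. This is the known noiseless transition [8], located at $(1+o(1))m_*$ by [9, Proposition 1].

*2) Signal amplitude and zero weights:* Suppose that $k/n$ is bounded below, $a\max_jw_j=O(1)$, and $|x_j^*|=\Lambda$ on $\mathcal S$. For a common threshold $t$, the critical amplitude is

$$\Lambda_c=2\sigma\sqrt{\frac{2\log n}{m-D(a)}}.$$

To see this, fix $\beta\in(0,1)$. If $\Lambda\ge(1+\beta)\Lambda_c$, then $t=\Lambda/2$ gives $\sum_jp_j\to0$. If $\Lambda\le(1-\beta)\Lambda_c$, then the sum over $\mathcal S^c$ diverges for $t\le\Lambda/2$, and the sum over $\mathcal S$ diverges for $t\ge\Lambda/2$. In this regime, the weights that minimize $m_*$ therefore also minimize the amplitude needed in noise.

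A zero weight contributes exactly one to $D$ and one to $K$. If it lies outside $\mathcal S$, its error probability is $p_j=2Q(t_j/\tau)$. At $t_j=0$ this equals one, in agreement with [1, Proposition 1].

*Remark 3:* The amplitude condition must involve $m-D(a)$ rather than $m$. Take $n=2m=4k$, $a^2=0.995$ and $t_j=0$, with weights $1$ on $\mathcal S$ and $\log n$ elsewhere. Then $\tau\sim20\sigma/\sqrt m$, and $h$ has order $\sigma/\sqrt m$. Amplitudes $24\sigma\sqrt{(\log k)/m}$ satisfy the hypotheses of [1, Theorem 1(a)] with $\mathcal V=\mathcal S^c$ for large $k$. However, $\sum_{\mathcal S}p_j=k^{0.28+o(1)}$, so recovery fails with probability tending to one. Read with absolute constants, that statement needs an additional restriction.

*Remark 4:* If the weights on $\mathcal S$ are positive and comparable, and $m=O(k\log n)$, then $D(a)\le m$ gives $\ell=O(\log n)$. The second condition in (11) then asks only that $m$ exceed a power of $\log n$, which we have not optimized. Theorem 1 does not cover smaller $m$, a few dominant weights on $\mathcal S$, or tunings for which $D(a)/m$ or $K(a)/m$ tends to one.

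## III. Conclusions

Under (11), weighted ℓ₁ minimization recovers the support as if each coordinate were observed separately in Gaussian noise of standard deviation $\tau$ and then soft thresholded at $aw_j\tau$. This description gives the recovery probability throughout the transition and the leading term of polynomially small failure probabilities. It is the same for all independent sub-Gaussian ensembles. The proof uses both the Gaussian law of the noise and the assumption that the weights are fixed in advance.

## Appendix A: Proof of Lemma 1

(a) The function $\Psi_{\mathcal I}$ is the Moreau envelope of the closed proper convex function

$$p\mapsto\min\Big\{\sum_jf_j(v_j):X_{\mathcal I}v=p,\ \|v\|_\infty\le U\Big\}.$$

This gives convexity, the formula for the gradient and its Lipschitz constant. Fixing $v_{\mathcal J}$ and minimizing over the other coordinates shows that $r_{\mathcal I}(z)=r_{\mathcal I\setminus\mathcal J}(z-X_{\mathcal J}v_{\mathcal J})$. Inequality (6) follows.

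(b) The bounds on $B_j$ follow from (a), and the scalar problem follows by partial minimization. For $j\notin\mathcal S$, its objective vanishes at zero. If $|\xi_j|<\theta_j$, it is positive elsewhere. If $|\xi_j|>\theta_j$, it is negative at small $u$ with the sign of $\xi_j$.

(c) Choose a minimizer whose free set $\mathcal F$ has the smallest size. The penalty is locally affine in the free coordinates. If $X_{\mathcal F}$ had a nonzero kernel vector, optimality would force the objective to stay constant along it until some coordinate ceased to be free. Hence $X_{\mathcal F}$ has full column rank.

Record $\mathcal F$, the slopes $f_j'(v_j)$ on $\mathcal F$, and the values of the other coordinates. There are finitely many such records. On the set of $z$ admitting a given record, the equations $X_j^Tr_{\mathcal I}=f_j'(v_j)$ for $j\in\mathcal F$ give

$$r_{\mathcal I}(z)=(I-P_{\mathcal F})z+\text{constant},$$

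where $P_{\mathcal F}$ projects onto the span of $X_{\mathcal F}$. Two Lipschitz maps have the same derivative almost everywhere on the set where they agree. Thus $\operatorname{div}r_{\mathcal I}=m-|\mathcal F|$ almost everywhere on this set. ∎

## Appendix B: Proof of Lemma 2

Let $L$ be the objective in (5), regarded as a function on $\mathbb R^n$. Interior minimizers over the box are global minimizers of $L$. The set of global minimizers is convex and does not meet the boundary of the box, so it corresponds exactly to $\mathcal M$.

Up to an additive constant, $m$ times the objective in (2) is

$$\tilde L(v)=L(v)+2\sum_{j\in\mathcal S}\theta_j(-v_j-\sqrt m\,x_j^*)_+\ \ge\ L(v).$$

The two functions agree near any point satisfying (3). A minimizer of $\tilde L$ satisfying (3) is therefore a local, and hence global, minimizer of $L$.

If all members of $\mathcal M$ satisfy (3), then $\min\tilde L=\min L$. Every minimizer of $\tilde L$ then minimizes $L$, and so satisfies (3). ∎

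## Appendix C: Probabilistic Tools and Proof of Lemma 3

We use four standard results.

**(T1) Sub-Gaussian tails.** W.o.p., $\|X_j\|\le2$, $|A_{ij}|\le C\sqrt\ell$ and $\big|\|\zeta\|-\sqrt m\big|\le C\sqrt\ell$. If a vector $R$ is independent of a given row or column of $X$, their inner product is at most $C\sqrt{\ell/m}\,\|R\|$ in absolute value, w.o.p.

**(T2) Convex concentration [20].** A convex 1-Lipschitz function of independent variables in $[-T,T]$ is within $CT\sqrt x$ of its median with probability at least $1-4e^{-x}$.

**(T3) Bernstein's inequality in Euclidean space [21].** Suppose that independent random vectors have norms at most $T$, and that their expected squared norms sum to at most $V$. Their sum is within $C(\sqrt{Vx}+Tx)$ of its mean with probability at least $1-2e^{-x}$. The constant does not depend on the dimension.

**(T4) Cramér's moderate deviation theorem [22, Chapters 2 and 3].** For a deterministic unit vector $\omega$ and $0\le x\le c\|\omega\|_\infty^{-1/3}$,

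$$\mathbb P(\pm A_j^T\omega>x)=Q(x)\big(1+O((1+x^3)\|\omega\|_\infty)\big).$$

We need the following consequence of (T4). Let $\ell^3/\sqrt m\le\Delta\le1$ and $\rho\in[1/2,2]$. Suppose that a fixed vector $R$ and real numbers $x,x'$ satisfy

$$\|R\|_\infty\le C\ell^{3/2},\qquad \big|\|R\|/\sqrt m-\rho\big|\le\Delta/\ell,\qquad |x'-x|\le\Delta/\sqrt\ell.$$

Then

$$\mathbb P(\pm X_j^TR>x')=(1+O(\Delta))\,Q(x/\rho)+O(n^{-q'}), \tag{19}$$

and the same holds with $\ge$ in place of $>$. For $|x|\le C\sqrt\ell$, this follows from (T4), taking complements at negative levels, and the bound $|(\log Q)'(u)|\le1+|u|$. For larger $|x|$, the two probabilities are both within $n^{-q'}$ of zero or both within $n^{-q'}$ of one.

*Proof of Lemma 3:* We have $\sum_{\mathcal S}\theta_j\le D(a)\le m$. Comparing a minimizer with $v=0$ gives

$$\tfrac12\|r_{\mathcal I}\|^2+\sum_{j\in\mathcal I\setminus\mathcal S}\theta_j|v_j|\le\tfrac12\|z\|^2+Um\le Cm\ell.$$

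Since $2Q(1)>1/4$, at most $4K(a)\le4m$ indices belong to $\mathcal S$ or have $\theta_j\le1$. Hence $\|v\|_1\le Cm\ell$ and $\|v\|^2\le U\|v\|_1\le Cm\ell^2$.

Now delete row $i$, and let $v'$ be the minimizer of least norm of the resulting problem. It is independent of that row, and the same argument gives $\|v'\|^2\le Cm\ell^2$. Adding the optimality inequalities for $v$ and $v'$ in their respective problems yields

$$|(r_{\mathcal I})_i|\le|z_i-(X_{\mathcal I}v')_i|.$$

By (T1), the right side is at most $C\ell^{3/2}$ w.o.p. ∎

## Appendix D: Proof of Lemma 4

*Step 1: A tail bound for Stein's formula.* Let $F:\mathbb R^m\to\mathbb R^m$ have 1-Lipschitz coordinates. We claim that w.o.p.

$$|\zeta^TF(\zeta)-\operatorname{div}F(\zeta)|\le C\ell\sqrt m+\|F(\zeta)\|^2/\sqrt m. \tag{20}$$

We use a Gaussian change of variables, as in Ramer's formula [23]. The map $F$ is $\sqrt m$-Lipschitz, and its Jacobian has Frobenius norm at most $\sqrt m$. For $\alpha=\pm1/(2\sqrt m)$, the map $\mathrm{id}+\alpha F$ is therefore a bi-Lipschitz bijection. It follows that

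$$\mathbb E\Big[\det(I+\alpha\nabla F)\exp\big(-\alpha\zeta^TF-\alpha^2\|F\|^2/2\big)\Big]=1.$$

The power series of the logarithm gives $\log\det(I+G)\ge\operatorname{tr}G-\|G\|_F^2$ when $\|G\|_F\le1/2$. Hence

$$\mathbb E\exp\big(-\alpha(\zeta^TF-\operatorname{div}F)-\alpha^2\|F\|^2/2\big)\le e^{1/4}.$$

Markov's inequality, applied for both signs of $\alpha$, proves (20).

Apply (20), conditionally on $A$, to $F(\zeta)=r_{\mathcal I}(\sigma'\zeta)/\sigma'$. Together with Lemma 3, this proves the first bound in (16).

*Step 2: Concentration in one column.* Fix $j$ and $|u|\le U$. Write $r'=r_{\mathcal I\setminus j}$, and let $\mathbb E_j$ integrate over $A_j$ alone.

As a function of $A_j$, the quantity $B_j(u)$ is convex, with gradient

$$-\frac u{\sqrt m}\big(r'(z-uX_j)-r'(z)\big).$$

It is thus $2U^2/\sqrt m$-Lipschitz on the ball $\|A_j\|\le2\sqrt m$. The supremum of its tangent planes at points of this ball is a convex extension with the same Lipschitz constant.

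Condition on $z$, on the other columns, and on $\|A_j\|_\infty\le C\sqrt\ell$. The entries of $A_j$ remain independent. By (T1) and (T2), $B_j(u)$ is w.o.p. within $C\ell^3/\sqrt m$ of a number that does not depend on $A_j$. Since $0\le B_j(u)\le U^2\|X_j\|^2$, the exceptional event contributes negligibly to the mean, by the Cauchy–Schwarz inequality. Therefore, w.o.p.,

$$|B_j(u)-\mathbb E_jB_j(u)|\le C\ell^3/\sqrt m. \tag{21}$$

*Step 3: The mean is a divergence.* A variable $W$ with mean zero and variance one has a zero-bias transform $W^*$ [16]. This variable has a density and satisfies $\mathbb E|W^*|=\mathbb E|W|^3/2$, and $\mathbb E[W\phi(W)]=\mathbb E\phi'(W^*)$ for every Lipschitz $\phi$.

Let $X_j^{(i)}$ be $X_j$ with its $i$th entry replaced by an independent copy of $A_{ij}^*/\sqrt m$. Define a vector field $\tilde r$ by

$$\tilde r_i(z)=\int_0^12\alpha\,\mathbb E\,r_i'\big(z-\alpha uX_j^{(i)}\big)\,d\alpha,$$

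where the expectation is over $X_j^{(i)}$ only. Each coordinate of $\tilde r$ is 1-Lipschitz. Since $\mathbb E_j\xi_j=0$, the zero-bias identity, applied one entry at a time, gives

$$\begin{aligned}
\mathbb E_jB_j(u)&=-u\int_0^1\mathbb E_j\big[X_j^Tr'(z-\alpha uX_j)\big]\,d\alpha\\
&=\frac{u^2}m\int_0^1\alpha\sum_i\mathbb E\,\partial_ir_i'\big(z-\alpha uX_j^{(i)}\big)\,d\alpha
=\frac{u^2}{2m}\operatorname{div}\tilde r(z).
\end{aligned} \tag{22}$$

Differentiation under the expectation is valid because the $i$th entry of $X_j^{(i)}$ has a density and the difference quotients are bounded.

*Step 4: Evaluation of the divergence.* Replacing $X_j^{(i)}$ by $X_j$ in the definition of $\tilde r_i$ changes it by at most $CU/\sqrt m$. Doing this for every $i$ changes the vector by at most $CU$. The resulting vector is within $U$ of $r'(z)$, because $r'$ is 1-Lipschitz and $\mathbb E\|X_j\|\le1$. With (6), we obtain $\|\tilde r(z)-r_{\mathcal I}(z)\|\le C\ell$ w.o.p.

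Apply (20), conditionally on $A$, to $\tilde r(\sigma'\zeta)/\sigma'$. Using Lemma 3, we get

$$\frac{\operatorname{div}\tilde r(z)}m=\frac{\zeta^T\tilde r(z)}{m\sigma'}+O\Big(\frac\ell{\sqrt m}\Big)=\hat\nu+O\Big(\frac\ell{\sqrt m}\Big).$$

Together with (21) and (22), this proves the second bound in (16) for fixed $j$ and $u$. Take a union bound over $j$ and over a grid of mesh $1/m$ in $[-U,U]$. Since $|\hat\nu|\le C\sqrt\ell$, both $B_j(u)$ and $\hat\nu u^2/2$ are $C\ell^{3/2}$-Lipschitz on this interval. The bound therefore extends to all $u$. ∎

## Appendix E: Proof of Lemma 5

Assign the indices of $\mathcal I$ independently and uniformly to $\lceil\sqrt m\rceil$ blocks, independently of $A$ and $z$. Fix a block $\mathcal J$, and put $R=r_{\mathcal I\setminus\mathcal J}$.

Condition first on $A$ and $z$, and let $v$ be the minimizer of least norm. The vector

$$X_{\mathcal J}v_{\mathcal J}=\sum_{j\in\mathcal I}\mathbf 1\{j\in\mathcal J\}\,v_jX_j$$

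is a sum of independent terms of norm at most $2\ell$. By Lemma 3, their expected squared norms sum to at most $C\ell^2\sqrt m$. The mean has norm at most $\|z-r_{\mathcal I}\|/\sqrt m\le C\sqrt\ell$. Thus (T3) and (6) give, w.o.p.,

$$\|r_{\mathcal I}-R\|\le C\ell^{3/2}m^{1/4}. \tag{23}$$

Now condition on the blocks. For $j\in\mathcal J$, the vector $r_{\mathcal I\setminus j}-R$ is independent of $X_j$. By (T1), (6) and (23), w.o.p.

$$|\xi_j-X_j^TR|\le\delta':=C\ell^2m^{-1/4}.$$

Let $\psi_j^+(x)$ and $\psi_j^-(x)$ be the larger and the smaller of $\psi_j(x-\delta')$ and $\psi_j(x+\delta')$. Monotonicity gives

$$\psi_j^-(X_j^TR)\le\psi_j(\xi_j)\le\psi_j^+(X_j^TR). \tag{24}$$

Condition further on $z$ and on the columns outside $\mathcal J$. For either sign, the variables $\psi_j^\pm(X_j^TR)$ with $j\in\mathcal J$ are independent and lie in $[0,1]$. Let $M_{\mathcal J}^\pm$ be the sum of their conditional means. By (T3), their sum differs from $M_{\mathcal J}^\pm$, w.o.p., by at most

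$$C\sqrt{\ell M_{\mathcal J}^\pm}+C\ell\le m^{-1/4}M_{\mathcal J}^\pm+C\ell m^{1/4}. \tag{25}$$

Each level set $\{\psi_j>\alpha\}$ is a half-line, the whole line or empty. By Lemma 3 and (23), estimate (19) applies with $\Delta=C\ell^{5/2}m^{-1/4}$ and with the number $\hat\rho$ as $\rho$. Integrating it over $\alpha\in[0,1]$ yields

$$M_{\mathcal J}^\pm=(1+O(\Delta))\sum_{j\in\mathcal J}\mathbb E_g\psi_j(\hat\rho g)+O(1).$$

Summing (24) and (25) over the blocks proves (17). ∎

## Appendix F: Proof of Proposition 1

We add the columns one at a time, adjusting the noise level so that the predicted value of $\hat\rho$ stays equal to one. Let $D_{\mathcal I}$ and $K_{\mathcal I}$ be the contributions of the indices in $\mathcal I$ to $D(a)$ and $K(a)$. Put

$$\nu_{\mathcal I}=1-\frac{K_{\mathcal I}}m\in[\gamma,1],\qquad \sigma_{\mathcal I}^2=\frac{1-D_{\mathcal I}/m}{\nu_{\mathcal I}^2}\in[\gamma,\gamma^{-2}].$$

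For the problem with columns $\mathcal I$ and noise $\sigma_{\mathcal I}\zeta$, let $e_{\mathcal I}=|\hat\rho-1|+|\hat\nu-\nu_{\mathcal I}|$. Write $\delta_1=\ell^{7/2}m^{-1/4}$. Steps 1–3 show that, for each fixed $\mathcal I$, w.o.p.

$$e_{\mathcal I}\le1/\ell\quad\Longrightarrow\quad e_{\mathcal I}\le C\delta_1. \tag{26}$$

*Step 1: The coordinates.* Assume $e_{\mathcal I}\le1/\ell$. Then $\hat\nu\ge\gamma/2$, and (6) gives $\|r_{\mathcal I\setminus j}\|\le2\sqrt m$. By (T1), $|\xi_j|\le C_1\sqrt\ell$ for all $j\in\mathcal I$, where $C_1\ge1$ is a large constant.

Since $\theta_j\le\sqrt\ell$ on $\mathcal S$, we have $|s_j(\xi_j)|/\hat\nu\le C\sqrt\ell\le U/2$. The point $s_j(\xi_j)/\hat\nu$ minimizes the $\hat\nu$-strongly convex function $\hat\nu u^2/2-u\xi_j+f_j(u)$. By Lemmas 1(b) and 4, $v_j$ minimizes the same function to within $C\ell^3/\sqrt m$. Hence every minimizer satisfies

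$$|v_j-s_j(\xi_j)/\hat\nu|\le C\ell^{3/2}m^{-1/4}\quad(j\in\mathcal I). \tag{27}$$

In particular, it lies in the open box.

*Step 2: Two scalar equations.* Define

$$\kappa(\rho)=\frac1m\Big(|\mathcal I\cap\mathcal S|+\sum_{j\in\mathcal I\setminus\mathcal S}2Q(\theta_j/\rho)\Big),\qquad H(\rho)=\frac1m\sum_{j\in\mathcal I}\mathbb E_gf_j(s_j(\rho g)).$$

Because $|\hat\rho-1|\le1/\ell$, we have $Q(\theta/\hat\rho)\le CQ(\theta)+1/n$ for every $\theta\ge0$. Thus $\kappa(\hat\rho)\le C$.

Apply Lemma 5 to the indicators of $\{\pm x>\theta_j\}$ and $\{\pm x\ge\theta_j\}$ for $j\notin\mathcal S$. By Lemma 1(b), every minimizer has $m\kappa(\hat\rho)+O(m\delta_1)$ free coordinates. Lemmas 1(c) and 4 then give

$$\hat\nu=1-\kappa(\hat\rho)+O(\delta_1). \tag{28}$$

Next consider $f_j(s_j(x))$. For $j\notin\mathcal S$, it is the sum of the two monotone functions $\theta_j(\pm x-\theta_j)_+$. For $j\in\mathcal S$, it is the monotone function $\theta_jx$ plus a constant. In each of these monotone functions, clip $x$ to $[-C_1\sqrt\ell,C_1\sqrt\ell]$, divide by $2C_1^2\ell$, and add $1/2$ if $j\in\mathcal S$.

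The resulting functions take values in $[0,1]$, and the corresponding sums $M$ are at most $m\kappa(\hat\rho)\le Cm$. Clipping does not affect the values at $\xi_j$. It changes the sum of the unscaled Gaussian expectations by $O(1)$. Lemma 5 therefore gives

$$\frac1m\sum_{j\in\mathcal I}f_j(s_j(\xi_j))=H(\hat\rho)+O(\delta_1).$$

Both $v_j$ and $s_j(\xi_j)$ vanish unless $j\in\mathcal S$ or $|\xi_j|\ge\theta_j$. There are at most $Cm$ such indices, and each has $\theta_j\le C\sqrt\ell$. By (27) and the positive homogeneity of $f_j$,

$$\frac1m\sum_{j\in\mathcal I}f_j(v_j)=H(\hat\rho)/\hat\nu+O(\delta_1).$$

At an interior minimizer, $X_j^Tr_{\mathcal I}\in\partial f_j(v_j)$, so $v_jX_j^Tr_{\mathcal I}=f_j(v_j)$. It follows that $\|r_{\mathcal I}\|^2=z^Tr_{\mathcal I}-\sum_jf_j(v_j)$. Multiplying by $\hat\nu/m$, we obtain

$$\hat\nu\hat\rho^2-\sigma_{\mathcal I}^2\hat\nu^2+H(\hat\rho)=O(\delta_1). \tag{29}$$

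*Step 3: Stability.* Put

$$G(\rho)=(1-\kappa(\rho))\rho^2-\sigma_{\mathcal I}^2(1-\kappa(\rho))^2+H(\rho).$$

Equations (28) and (29) give $G(\hat\rho)=O(\delta_1)$. The identity used for (9) gives $H(1)=(K_{\mathcal I}-D_{\mathcal I})/m$, so $G(1)=0$.

With $\varphi$ the standard normal density, differentiation gives

$$H'(\rho)=\frac2m\sum_{j\in\mathcal I\setminus\mathcal S}\theta_j\varphi(\theta_j/\rho)=\rho^2\kappa'(\rho)\ge0.$$

Consequently,

$$G'(\rho)=2(1-\kappa(\rho))\big(\rho+\sigma_{\mathcal I}^2\kappa'(\rho)\big).$$

The monotone function $1-\kappa$ is at least $\gamma/4$ at $1$ and, by (28), at $\hat\rho$. It is therefore at least $\gamma/4$ between them. Integrating $G'$ gives

$$|\hat\rho-1|+|\kappa(\hat\rho)-\kappa(1)|\le C\delta_1.$$

Since $1-\kappa(1)=\nu_{\mathcal I}$, this and (28) prove (26).

*Step 4: Induction.* W.o.p., (26) holds for all the sets $\emptyset,[1],\dots,[n]$ with one constant $C$. For the empty set, $\nu_\emptyset=\sigma_\emptyset=1$ and the residual is $\zeta$. Thus $e_\emptyset\le C\sqrt{\ell/m}$.

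Passing from $[i-1]$ to $[i]$ changes $\nu_{\mathcal I}$ by at most $1/m$ and $\sigma_{\mathcal I}$ by at most $C\ell/m$. By Lemma 1(a), the residual changes by at most $C\ell$. Hence

$$e_{[i]}\le e_{[i-1]}+C\ell/\sqrt m.$$

If $e_{[i-1]}\le C\delta_1$, the right side is below $1/\ell$ by (11). Then (26) restores the bound $e_{[i]}\le C\delta_1$, so the errors do not accumulate.

At $\mathcal I=[n]$ we have $\nu_{\mathcal I}=\nu$ and $\sigma_{\mathcal I}=\sigma$. Replacing $\hat\nu$ by $\nu$ in (27) costs at most $C\sqrt\ell\,\delta_1$, which proves (18). ∎

## Appendix G: Proof of Theorem 1

Take $\mathcal I=[n]$, and let $\delta=C\ell^4m^{-1/4}$ be the bound in (18). Define

$$\begin{aligned}
Y_j&=-\xi_j,& u_j&=(|x_j^*|-t_j)/\tau-\theta_j&&(j\in\mathcal S),\\
Y_j&=|\xi_j|,& u_j&=t_j/\tau+\theta_j&&(j\notin\mathcal S).
\end{aligned}$$

*Step 1: Reduction to the variables $Y_j$.* By (14), the point $x=x^*+v/\sqrt m$ satisfies $(x_j-x_j^*)/\tau=\nu v_j$. On the event of Proposition 1, the $j$th condition in (3) holds for every member of $\mathcal M$ if $Y_j\le u_j-2\delta$. Here we use (18), together with Lemma 1(b) when $j\notin\mathcal S$ and $|\xi_j|<\theta_j$. The condition fails for every member of $\mathcal M$ if $Y_j>u_j+2\delta$.

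By Lemma 2, the following inclusions therefore hold w.o.p.:

$$\{Y_j\le u_j-2\delta\ \text{for all }j\}\subseteq\mathcal R\subseteq\{Y_j\le u_j+2\delta\ \text{for all }j\}.$$

It suffices to prove (13) for each of the two outer events. Fix one of them, and write $u_j'=u_j\pm2\delta$ for its levels. Put

$$\mathcal G_j=\{Y_l\le u_l'\ \text{for all }l\le j\},\qquad \Pi_j=\prod_{l\le j}(1-p_l),\qquad \lambda_j=\sum_{l\le j}p_l.$$

*Step 2: One coordinate.* Let $\mathcal H_j$ be the σ-field generated by $z$ and all columns except $X_j$. The vector $R=r_{[n]\setminus j}$ is $\mathcal H_j$-measurable. By Lemma 3, Proposition 1 and (6), w.o.p. it satisfies the hypotheses of (19) with $\rho=1$ and $\Delta=C\ell^{9/2}m^{-1/4}$. On this $\mathcal H_j$-measurable event,

$$\mathbb P(Y_j>u\mid\mathcal H_j)=(1+O(\Delta))\,p_j+O(n^{-q'})\qquad\text{whenever }|u-u_j|\le4\delta. \tag{30}$$

If $j\notin\mathcal S$ and $u<0$, this holds because the left side is one and $p_j=1-O(\delta)$. Indices with $u_j=\infty$ impose no condition and have $p_j=0$.

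*Step 3: Approximate independence.* For $l<j$, define $Y_l^{(j)}$ in the same way as $Y_l$, but with $r_{[n]\setminus\{l,j\}}$ in place of $r_{[n]\setminus l}$. The difference of these two residuals is independent of $X_l$. By (6), its norm is at most $2\ell$ w.o.p. Thus (T1) gives, w.o.p.,

$$|Y_l-Y_l^{(j)}|\le C\ell^{3/2}/\sqrt m\le\delta.$$

The events $\mathcal G^\pm=\{Y_l^{(j)}\le u_l'\pm\delta\text{ for all }l<j\}$ belong to $\mathcal H_j$. Outside an event of probability $O(n^{-q'})$,

$$\mathcal G^-\subseteq\mathcal G_{j-1}\subseteq\mathcal G^+,\qquad \mathcal G^+\setminus\mathcal G^-\subseteq\bigcup_{l<j}\{u_l'-2\delta<Y_l\le u_l'+2\delta\}.$$

By (30), $\mathbb P(\mathcal G^+\setminus\mathcal G^-)\le C\Delta\lambda_{j-1}+Cn^{1-q'}$. Integrating (30) over $\mathcal G^-$ and over $\mathcal G^+$ now gives

$$\mathbb P(\mathcal G_{j-1}\cap\{Y_j>u_j'\})=p_j\,\mathbb P(\mathcal G_{j-1})+O\big(\Delta(1+\lambda_{j-1})p_j+n^{1-q'}\big).$$

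The left side equals $\mathbb P(\mathcal G_{j-1})-\mathbb P(\mathcal G_j)$. Iterating this recursion, and using

$$\sum_{l\le j}p_l\prod_{l<i\le j}(1-p_i)=1-\Pi_j,$$

we obtain

$$|\mathbb P(\mathcal G_j)-\Pi_j|\le C\Delta(1+\lambda_j)(1-\Pi_j)+Cn^{2-q'}. \tag{31}$$

*Step 4: Conclusion.* Take $q'=q+2$, and note that $\Delta\ell\le C\varepsilon$. If $\lambda_n\le\ell$, then (31) with $j=n$ is the required bound.

Otherwise, let $j$ be the first index with $\lambda_j>\ell$. Then $\lambda_j\le\ell+1$ and $\Pi\le\Pi_j\le e^{-\ell}\le1/n$. By (31),

$$\mathbb P(\mathcal G_n)\le\mathbb P(\mathcal G_j)\le1/n+C\varepsilon+Cn^{-q}.$$

Since $1/n\le\varepsilon$ and $1-\Pi\ge1/2$, the required bound holds in this case too. ∎
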